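# A Cube-Root Threshold for Substituting an Estimated Scale into Superharmonic Bayes Estimators of a Normal Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

When the variance is known, the posterior mean of a $p$-variate normal mean ($p\ge3$) under a superharmonic prior is minimax for squared error loss. This note determines, up to absolute constants, when that remains true after the variance is replaced by an independent chi-square estimate. With $n$ degrees of freedom and divisor $n$ or $n+2$, minimaxity is preserved for every superharmonic prior if $n\ge Ap^{1/3}$. It is lost for some finite mixture of translates of Stein's prior if $n\le ap^{1/3}$. A corresponding threshold holds for linear combinations of independent chi-squares, including those with negative coefficients.

## 1. Introduction

This note asks how far one can push the substitution principle of [S], the note that extends Berger (1975) to an unknown scale $\tau^2$. There an independent statistic $w$ is available, with $w/\tau^2\sim c_1\chi^2_m+c_2\chi^2_n$. Berger's estimators shrink toward one point, and their shrinkage functions obey two monotonicity conditions. For positive coefficients, Theorem 2.1 of [S] says that they remain minimax when $\tau^2$ is replaced by $w/\xi$, where
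$$\xi=c_1m+c_2n+2\max(c_1,c_2). \tag{1.1}$$
This divisor does not involve the dimension. We make the same substitution in the other standard family of minimax estimators, the Bayes rules of superharmonic priors (Stein, 1981).

Let $z\sim N_p(\theta,\tau^2I)$ with $p\ge3$. Let $w$ be independent of $z$, with the law of $w/\tau^2$ free of the parameters. The loss is $|\delta-\theta|^2/\tau^2$, so an estimator is minimax exactly when its risk never exceeds $p$. A *superharmonic prior* is a superharmonic function $\pi:\mathbb R^p\to(0,\infty]$ that is not identically infinite. With $Z$ a standard normal vector, put
$$m_y(z)=E\pi(z+\sqrt y\,Z),\qquad \delta_\pi(z;y)=z+y\nabla\log m_y(z)\qquad(y>0),$$
and $\delta_\pi(z;y)=z$ for $y\le0$. Then $\delta_\pi(z;\tau^2)$ is the posterior mean for known $\tau^2$, and the estimator to be studied is
$$\delta_\pi(z;w/\xi). \tag{1.2}$$
For Stein's prior $|\theta|^{2-p}$ it is of the form treated in [S]. For
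$$\pi(\theta)=\sum_{j=1}^k b_j|\theta-\theta_j|^{2-p},\qquad b_j>0, \tag{1.3}$$
it is a multiple shrinkage estimator in the sense of George (1986).

Suppose that
$$w/\tau^2=\sum_i c_iw_i,\qquad c_*=\max_i c_i>0,\qquad \xi\ge\sum_i|c_i|n_i, \tag{1.4}$$
where the sum is finite and the $w_i\sim\chi^2_{n_i}$, $n_i\ge1$, are independent. Sections 2 and 3 give absolute constants $A',a'>0$ with the following properties.

* If $\xi\ge A'c_*p^{1/3}$, then (1.2) is minimax for every superharmonic prior.
* If $\xi\le a'c_*p^{1/3}$, then (1.2) is not minimax for some prior (1.3).

So the principle of [S] extends to all superharmonic priors once the factor $2$ in (1.1) is replaced by a multiple of $p^{1/3}$, and no smaller order will do in general. For a single chi-square with its usual divisor, the critical dimension is of order $n^3$.

Earlier results restrict either the form of the estimator or the way in which $w$ enters it. Baranchik (1970), Efron and Morris (1976), [S], and Tan and Gleser (1992) consider shrinkage toward one point, governed by a scalar function. Stein (1981) and Cellier and Fourdrinier (1995) allow general estimators $z+wg(z)/(n+2)$, but $g$ must not depend on $w$. This excludes (1.2), where the scale also enters the marginal density. When $g$ depends on $w$, the known sufficient condition contains the additional term $\partial|g|^2/\partial w$, which has no fixed sign here; see Theorem 4.2 of Brandwein and Strawderman (2012). Fourdrinier and Strawderman (2010) integrate out the scale, for spherically symmetric superharmonic priors with nondecreasing Laplacian. The recent multiple shrinkage theorems of Bhagwat, Strawderman and George (2026) are for known variance. I know of no earlier theorem for (1.2) that covers all superharmonic priors, and of no earlier counterexample.

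## 2. Minimax Estimators

Put $Y=w/(\xi\tau^2)$ and $S(u)=P(Y>u)$. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

**Theorem 2.1.** *There is an absolute constant $A$ with the following property. Suppose that on $[5/4,\infty)$ the law of $Y$ has a density $q$ satisfying*
$$q(u)\ge Ap^{1/3}S(u).$$
*Then (1.2) is minimax for every superharmonic prior. If $\pi$ is not constant and $P(Y>0)>0$, its risk is everywhere less than $p$.*

**Corollary 2.1.** *Under (1.4), these conclusions hold whenever $\xi\ge10Ac_*p^{1/3}$.*

The risk at $(\theta,\tau)$ for the prior $\pi$ equals the risk at $(0,1)$ for the superharmonic prior $\pi(\theta+\tau\,\cdot)$. We therefore take $z\sim N_p(0,I)$, and write $D$ for the risk of (1.2) minus $p$.

Superharmonicity gives $m_y\le\pi$ for all $y$. Hence $m_y$ is finite and smooth, and by the semigroup property it is nonincreasing in $y$. For $s\le y$ define
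$$g_y=\nabla\log m_y,\qquad k_y=-\partial_y\log m_y\ge0,\qquad L(s,y)=\log\frac{m_s}{m_y}=\int_s^yk_u\,du .$$
Their expectations over $z$ are written
$$G(y)=E|g_y|^2,\qquad K(y)=Ek_y,\qquad \Lambda(s,y)=EL(s,y).$$

The proof needs three lemmas. The first collects elementary facts. It uses the heat equation for the marginal, as in George, Liang and Xu (2006).

**Lemma 2.1.**

(a) *The Hessian of $\log m_y$ is at least $-I/y$, and $|g_y|^2+2k_y=-\Delta\log m_y\le p/y$. Moreover $D=Ed(z,Y)$, where $d(z,y)=0$ for $y\le0$ and otherwise*
$$d(z,y)=(y^2-2y)|g_y|^2-4yk_y\ \ge\ -2p. \tag{2.1}$$

(b) *For $\eta>0$ and $0<s\le y/(1+2\eta)$,*
$$yk_y\le\frac1\eta L\Big(\frac y{1+\eta},y\Big)+\frac{p\eta}4,\qquad L(s,y)\le2L\Big(s,\frac y{1+\eta}\Big)+\frac{p\eta^2}2 .$$

(c) *For $0<s\le y$, we have $s|g_y-g_s|^2\le4p\min\{1,L(s,y)\}$.*

PROOF. Fix $z$ and $s$. Let $U$ have density proportional to $\pi(z+\sqrt s\,u)e^{-|u|^2/2}$, and write $\tilde E$ for expectation over $U$. Differentiation and the equation $\partial_sm_s=\frac12\Delta m_s$ give
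$$\sqrt s\,g_s=\tilde EU,\qquad s\nabla^2\log m_s=\operatorname{Cov}U-I,\qquad \tilde E|U|^2=p-2sk_s\le p .$$
This proves the first two assertions of (a), and shows that $g_s$ and its first derivatives are bounded. Given $Y=y>0$, Stein's identity expresses the excess risk as $E[y^2|g_y|^2+2y\Delta\log m_y]$, which gives (2.1).

For (b), let $f(t)=\log m_{y/(1+t)}(z)$. The function $f(t)-\frac p2\log(1+t)$ is the logarithm of a Laplace transform, so $f''\ge-p/2$ on $[0,\infty)$. Since $f'(0)=yk_y$, the first inequality follows. Also
$$f(\eta)-f(0)\le f(2\eta)-f(\eta)+p\eta^2/2,$$
and $f(2\eta)-f(\eta)\le L(s,y/(1+\eta))$. This gives the second inequality.

For (c), take $s<y$ and put $L=L(s,y)$ and $\psi=(m_{y-s}/\pi)(z+\sqrt s\,U)$. The semigroup property gives
$$0\le\psi\le1,\qquad \tilde E\psi=e^{-L},\qquad \sqrt s\,g_y=\tilde E(\psi U)/\tilde E\psi. \tag{2.2}$$
Thus $\sqrt s(g_s-g_y)=\tilde E[(1-\psi)U]-(1-e^{-L})\sqrt s\,g_y$. By Cauchy–Schwarz and (a), each term on the right has squared norm at most $p(1-e^{-L})$. Q.E.D.

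The next lemma improves the factor $p$ in (c), outside a set controlled by $G(s)$. It uses the inequality of Brudnyi and Ganzburg (1973): if $V\subset\mathbb R^p$ is a convex body, $V'\subset V$ is measurable with relative volume $\omega>0$, and $R$ is a real polynomial of degree at most $j$, then
$$\sup_V|R|\le(4p/\omega)^j\sup_{V'}|R|. \tag{2.3}$$
For the rest of this section $N=\max(N_0,p^{1/3})$, where $N_0$ is a sufficiently large absolute constant, and $\eta=1/N$.

**Lemma 2.2.** *For each $s\ge1$ there is a set $\Omega$ with $P(z\in\Omega)\le e^{CN+s}G(s)$ such that, whenever $z\notin\Omega$, $y>s$ and $L=L(s,y)\le4N$,*
$$s|g_y-g_s|^2\le C\min(NL,\ N^{3/2}).$$

PROOF. Let $J$ be the least even integer not below $16N/\log N$. Then
$$\sqrt N\le J\le N/2,\qquad e^{8N/J}\le\sqrt N,\qquad N^J\le e^{17N}.$$
Let $V$ be the ball of radius $r=N^{-20}$ about $0$, let $\varepsilon=N^{-36J}$, and put
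$$M_z(x)=\frac{m_s(z+\sqrt s\,x)}{m_s(z)}=\tilde E\,e^{x'U-|x|^2/2}.$$
Define $\Omega$ as the set of $z$ for which $|\log M_z|\le\varepsilon$ holds on less than a quarter of $V$.

If $z\in\Omega$, at least a quarter of $V$ satisfies both $x'z\le0$ and $|\log M_z(x)|>\varepsilon$. So, with $X$ uniform on $V$ and independent of $z$,
$$P(\Omega)\le\frac4{\varepsilon^2}E[\log^2M_z(X);\,X'z\le0]\le\frac{4sr^2}{\varepsilon^2}\int_0^1E[|g_s(z+t\sqrt sX)|^2;\,X'z\le0]\,dt .$$
When $X'z\le0$, the standard normal density at $z$ is at most $e^{sr^2/2}$ times its value at $z+t\sqrt sX$. Changing variables with $X$ fixed gives
$$P(\Omega)\le4\varepsilon^{-2}sr^2e^{sr^2/2}G(s)\le e^{CN+s}G(s).$$

Now fix $z\notin\Omega$. Since $m_y$ is nonincreasing in $y$,
$$\tilde Ee^{|U|^2/(2p)}=(1-1/p)^{-p/2}\,m_{s/(1-1/p)}(z)/m_s(z)\le2 .$$
Hence $|M_z(tv)|\le2e^{2/3}<4$ for unit vectors $v$ and complex $|t|\le p^{-1/2}$. By Cauchy's estimate, the Taylor term of degree $j$ of $M_z(x)$ is at most $4(\sqrt p\,|x|)^j$ in absolute value. As $\sqrt p\,r\le N^{-18}$, the Taylor polynomial $R$ of degree $2J$ is within $\varepsilon$ of $M_z$ on $V$. Thus $|R-1|\le3\varepsilon$ on a quarter of $V$, and (2.3) gives
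$$\sup_V|R-1|\le3(16p)^{2J}\varepsilon\le N^{-29J}.$$
Apply Markov's inequality for the derivative of a polynomial $j$ times along the diameter in direction $v$. With $H_j$ the monic Hermite polynomials, this gives
$$|\tilde EH_j(v'U)|=|\partial_v^jR(0)|\le(4J^2/r)^jN^{-29J}\le N^{-7J},\qquad1\le j\le J .$$
The Hermite expansion of $t^J$ has constant term $(J-1)!!\le J^{J/2}$. Its coefficients are nonnegative and sum to at most $J!\le N^J$. Therefore, for every unit vector $v$,
$$\tilde E(v'U)^2\le2,\qquad\tilde E(v'U)^J\le2J^{J/2}.$$

Take $v$ in the direction of $g_y-g_s$, and use (2.2). If $L\le1$, then
$$s|g_y-g_s|^2=\frac{\operatorname{Cov}(\psi,v'U)^2}{(\tilde E\psi)^2}\le2(e^L-1)\le4L .$$
If $1<L\le4N$, Hölder's inequality gives
$$s|g_y-g_s|^2\le\big(2\sqrt J\,e^{L/J}+\sqrt2\big)^2\le CNe^{2L/J}.$$
The last exponential is at most $e^2$ when $L\le J$, and at most $\sqrt N\le L$ when $J<L\le4N$. Q.E.D.

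**Lemma 2.3.** *For $y\ge2$ and $s=3y/4$,*
$$y^2G(y)\le CNy\,\Lambda(s,y)+CNy^2\Lambda\Big(s,\frac y{1+\eta}\Big)+e^{CN+2y}G(s). \tag{2.4}$$

PROOF. Write $L=L(s,y)$ and $\Lambda=EL$, and note that $\nabla L=g_s-g_y$. Both cases below use the Gaussian Poincaré inequality $\operatorname{Var}f\le E|\nabla f|^2$.

*Case (i): $P(L>2N)\le1/2$.* We iterate over level sets, in the manner of Gromov and Milman (1983). For $2N\le t\le4N-b$ let $f=\min\{1,(L-t)_+/b\}$. Since $P(f>0)\le1/2$, we have $Ef^2\le2\operatorname{Var}f$. Lemmas 2.1(c) and 2.2 give
$$P(L>t+b)\le2E|\nabla f|^2\le b^{-2}\{CN^{3/2}P(L>t)+8pP(\Omega)\}.$$
Take $b$ to be a large absolute multiple of $N^{3/4}$, so that the right side is at most $\frac12P(L>t)+pP(\Omega)$. The step can be repeated $\lfloor2N/b\rfloor\ge\log_2p$ times. Hence
$$P(L>4N)\le p^{-1}P(L>2N)+2pP(\Omega)\le\Lambda/p+2pP(\Omega).$$
The same two lemmas now give
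$$sE|g_y-g_s|^2\le CN\Lambda+4pP(\Omega)+4pP(L>4N)\le CN\Lambda+12p^2P(\Omega).$$
Since $G(y)\le2G(s)+2E|g_y-g_s|^2$, (2.4) follows.

*Case (ii): $P(L>2N)>1/2$.* Here $\Lambda\ge N\ge p\eta^2$. Put $\ell_u(\sigma)=E\log m_u(\sigma z)$. By Stein's identity and Lemma 2.1(a),
$$\ell_y'(1)=E\Delta\log m_y\le-G(y),\qquad \ell_y''\ge-p .$$
Since $\ell_y\le\ell_s$, it follows that
$$\eta G(y)\le\ell_y(1-\eta)-\ell_y(1)+N/2\le\Lambda+N/2+\ell_s(1-\eta)-\ell_s(1).$$
For $\sigma=1-\eta$, the likelihood ratio of $N_p(0,\sigma^2I)$ to $N_p(0,I)$ has second moment $\{1-(1-\sigma^2)^2\}^{-p/2}\le e^{4N}$. The Cauchy–Schwarz and Poincaré inequalities therefore give
$$\ell_s(1-\eta)-\ell_s(1)\le e^{2N}G(s)^{1/2}\le1+e^{4N}G(s).$$
Thus $G(y)\le2N\Lambda+Ne^{4N}G(s)$. Finally, Lemma 2.1(b) and $\Lambda\ge p\eta^2$ give $\Lambda\le4\Lambda(s,y/(1+\eta))$. This proves (2.4). Q.E.D.

PROOF OF THEOREM 2.1. Put $\lambda=Ap^{1/3}$. Choosing $A$ large makes $\lambda/N$ as large as we please. The hypothesis gives $S(u+t)\le e^{-\lambda t}S(u)$ for $u\ge5/4$ and $t\ge0$. Consequently, for $u\ge5/4$,
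$$E[Y^j;Y>u]\le2u^jS(u)\quad(j=1,2),\qquad E[e^{2Y};Y>u]\le2e^{2u}S(u).$$
Let $u_0$ minimize the continuous function $G$ on $[5/4,3/2]$, and put
$$I_0=G(u_0)S(5/4),\qquad I_1=\int_{5/4}^\infty uK(u)S(u)\,du<\infty .$$
On $[5/4,3/2]$ we have $2y-y^2\ge3/4$, and this interval has probability at least $\frac23S(5/4)$. Also $q\ge\lambda S$. So (2.1) gives
$$D\le E[Y^2G(Y);Y>2]-\tfrac12I_0-4\lambda I_1-E[(2Y-Y^2)G(Y);\,0<Y\le5/4]. \tag{2.5}$$

We integrate the three terms of (2.4) over $Y>2$. For the first, Fubini's theorem gives
$$E[Y\Lambda(3Y/4,Y);Y>2]\le\int_{3/2}^\infty K(u)E[Y;Y>u]\,du\le2I_1 .$$
For the second, since $\lambda\eta\ge1$,
$$E\Big[Y^2\Lambda\Big(\frac{3Y}4,\frac Y{1+\eta}\Big);Y>2\Big]\le C\int_{3/2}^\infty K(u)\,u^2e^{-\lambda\eta u}S(u)\,du\le CI_1 .$$
For the third, Lemma 2.1(c) gives $G(3Y/4)\le2G(u_0)+8p\Lambda(u_0,3Y/4)$. Hence
$$E[e^{2Y}G(3Y/4);Y>2]\le CG(u_0)S(2)+Cp\int_{5/4}^\infty K(u)e^{8u/3}S(4u/3)\,du\le Cpe^{-\lambda/3}(I_0+I_1).$$
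Altogether,
$$E[Y^2G(Y);Y>2]\le CNI_1+e^{CN-\lambda/3}(I_0+I_1)\le\tfrac14I_0+\lambda I_1$$
when $A$ is large. By (2.5),
$$D\le-\tfrac14I_0-E[(2Y-Y^2)G(Y);\,0<Y\le5/4]\le0 .$$

If $\pi$ is not constant, then no $m_u$ is constant, by uniqueness of Laplace transforms. In that case $G>0$ everywhere, and $D<0$ provided $P(Y>0)>0$. Q.E.D.

PROOF OF COROLLARY 2.1. Write $w/\tau^2=W_+-W_-$, separating the terms with positive and negative coefficients. Let $f$ be the density of $W_+$. For smooth bounded nondecreasing $\varphi$, the chi-square integration by parts used in [S] gives
$$E(W_+-EW_+)\varphi(W_+)=2E\sum_{c_i>0}c_i^2w_i\,\varphi'(W_+)\le2c_*EW_+\varphi'(W_+).$$
Letting $\varphi$ tend to the indicator of $(t,\infty)$ gives $(t-EW_+)P(W_+>t)\le2c_*tf(t)$. Since $EW_+\le\xi$,
$$f(t)\ge P(W_+>t)/(10c_*)\qquad\text{for }t\ge5\xi/4 .$$
Put $t=\xi u+W_-$ and average over $W_-$. This gives $q(u)\ge\xi S(u)/(10c_*)$ for $u\ge5/4$. Q.E.D.

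## 3. Nonminimax Estimators

The counterexample needs only two tail conditions on the scale estimate. In this section $N=p^{1/3}$.

**Theorem 3.1.** *There is an absolute constant $a>0$ with the following property. Suppose that*
$$N\ge1/a,\qquad S(4)\ge e^{-aN},\qquad S(N/16)\le aS(4)/N. \tag{3.1}$$
*Then for some prior (1.3), the risk of (1.2) at $\theta=0$, $\tau=1$ is at least $p+ap^{2/3}S(4)$.*

**Corollary 3.1.** *There is an absolute constant $a'>0$ such that, under (1.4) with $\xi\le a'c_*p^{1/3}$, some prior (1.3) gives (1.2) a maximum risk of at least $p+ap^{2/3}e^{-6\xi/c_*}$.*

The prior will have two components. The first is flat on a ball and controls the posterior unless the variance is overestimated. The second then takes over and causes an excess risk of order $N^2$. By (2.1), the passage from one to the other lowers the risk in proportion to the fall in $\log m_y$. We therefore need a second component whose squared logarithmic gradient is of order $N^2$, while its logarithm varies only by $O(N)$ over typical $z$.

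Such a component is supplied by random weights of the kind used by Ruelle (1987) for the random energy model. Their invariance under reweighting is classical; see also Pitman and Yor (1997).

Let $\mathcal T=\{z:\big||z|^2-p\big|\le N^2\}$. The usual chi-square tail bound gives $P(z\notin\mathcal T)\le2e^{-N/8}$. A superscript $(i)$ refers to the prior $\pi_i$, and $E_\mu$ denotes expectation over the random measure below.

**Lemma 3.1.** *There are absolute constants $C_1,\kappa>0$ such that, for large $N$, there is a random finite measure $\mu$ on the sphere $|x|=N^2$ with the following properties. Put $\pi_2(\theta)=\int|\theta-x|^{2-p}\mu(dx)$. For every $z\in\mathcal T$ and $0<y\le N/16$:*

(a) *$m^{(2)}_y(z)\ge\pi_2(z)/2$ and $yk_y^{(2)}(z)\le2$;*

(b) *$E_\mu\min\{1,m_y^{(2)}(z)\}\le Ce^{-N/2}$ and $E_\mu[1/m_y^{(2)}(z)]\le e^{C_1N}$;*

(c) *$E_\mu|g_y^{(2)}(z)|^2\ge\kappa N^2$.*

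PROOF. Let $F_j$ be the $\chi^2_j$ distribution function. Writing $|x|^{2-p}$ as a multiple of $\int_0^\infty t^{-p/2}e^{-|x|^2/(2t)}dt$ shows that its marginal $\Gamma_y$ satisfies
$$\Gamma_y(x)=|x|^{2-p}F_{p-2}(|x|^2/y),\qquad\nabla\Gamma_y(x)=-(p-2)\,x\,|x|^{-p}F_p(|x|^2/y).$$
Put $\rho=N^2$, so that $\rho^2=pN$. If $|x|=\rho$ and $z\in\mathcal T$, then $\rho/2\le|z-x|\le3\rho/2$, and so $t=|z-x|^2/y\ge4p$. Markov's inequality gives $F_{p-2}(t)\ge F_p(t)\ge3/4$. The chi-square density decreases beyond $t/2$, so $tF'_{p-2}(t)\le2\{1-F_{p-2}(t/2)\}\le1$. These bounds prove (a) for every nonzero finite measure on the sphere. They also give
$$|\nabla\log\Gamma_y(z-x)|\ge N/4. \tag{3.2}$$

Let $\nu$ be the uniform probability on the sphere, and put $\beta=(p-2)/4$ and
$$H(r)=\int|z-x|^{-2\beta}\nu(dx),\qquad r=|z|\le\rho/2 .$$
Then $H=EX^{-\beta}$, where $X=\rho^2+r^2-2\rho r\omega\ge\rho^2/4$ and $\omega$ is one coordinate of a uniform unit vector. Integration by parts gives $E\,\omega f(\omega)=E(1-\omega^2)f'(\omega)/(p-1)$. Hence
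$$H'(r)=-2\beta r\,EX^{-\beta-1}+\frac{4\beta(\beta+1)\rho^2r}{p-1}E(1-\omega^2)X^{-\beta-2}.$$
It follows that $|H'|/H\le Cpr/\rho^2=Cr/N$. So for an absolute constant $C_0$,
$$|\log H(|z|)-\log H(\sqrt p)|\le C_0N\qquad(z\in\mathcal T). \tag{3.3}$$

Let $(t_i,x_i)$ be the points of a Poisson process with intensity $t^{-3/2}dt\,\nu(dx)$, $t>0$. Then $\sum t_i<\infty$ almost surely. Let $\mu$ put mass $bt_i$ at $x_i$, where $b=e^{-(2C_0+1)N}H(\sqrt p)^{-2}$.

Fix $z$ and $y$, and define
$$\gamma(x)=b\,\Gamma_y(z-x),\qquad h=\Big(\int\gamma^{1/2}d\nu\Big)^2,\qquad t_i'=t_i\gamma(x_i)/h .$$
By (3.3), $e^{-CN}\le h\le e^{-N}$. By the mapping theorem, the points $(t_i',x_i)$ form a Poisson process with intensity $t^{-3/2}dt\,\nu'(dx)$, where $\nu'=(\gamma/h)^{1/2}\nu$ is a probability. List them in decreasing order of $t_i'$. The law of the sequence $(t_i')$ is free of $p$, $z$ and $y$. The $x_i$ are independent of this sequence and are i.i.d. with law $\nu'$.

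The sum $T=\sum t_i'$ is positive stable of index $1/2$. That is, $Ee^{-uT}=e^{-c\sqrt u}$ for an absolute constant $c>0$. Therefore $E\min(1,uT)\le C\sqrt u$ and $ET^{-1}<\infty$. Since $m_y^{(2)}(z)=hT$, (b) follows.

Finally, $g_y^{(2)}(z)=\sum_i(t_i'/T)\zeta_i$, where the $\zeta_i=\nabla\log\Gamma_y(z-x_i)$ are i.i.d. and independent of the weights. For $i\ne j$ we have $E\zeta_i'\zeta_j=|E\zeta_1|^2\ge0$. So (3.2) gives (c), with $\kappa=\frac1{16}E\sum_i(t_i'/T)^2$. Q.E.D.

PROOF OF THEOREM 3.1. We choose a large absolute constant $B\ge4$ below, and then choose $a$ small. By (3.1), $N$ is then as large as required.

The interval $[3,4]$ contains at least $N/(4B)$ adjacent intervals of length $2B/N$. Since $S(4)\ge e^{-aN}$, one of them, say $[y_-,y_+]$, has $S(y_-)\le e^{4aB}S(y_+)$. Equivalently,
$$P(y_-<Y\le y_+)\le(e^{4aB}-1)S(y_+). \tag{3.4}$$
Let $y_1$ be its midpoint, and put
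$$R^2=p(1+y_1),\qquad\pi_1(\theta)=\min\{1,(R/|\theta|)^{p-2}\},\qquad\pi=\pi_1+\pi_2 .$$
By Newton's theorem, $\pi_1$ is the potential of a uniform measure on the sphere of radius $R$.

Let $z\in\mathcal T$, $0<y\le4$ and $2\le t\le N$. Expanding the square and using normal and chi-square tail bounds gives
$$P\Big(\big||z+\sqrt yZ|^2-p(1+y)\big|>tN^2\Big)\le Ce^{-t^2N/C}.$$
We have $p(1+y_\pm)=R^2\pm BN^2$. Also $\pi_1(\theta)\le e^{-N^2/20}$ when $|\theta|^2\ge R^2+N^2$. We can therefore fix $B$ so that, for large $N$ and all $z\in\mathcal T$,
$$P(|z+\sqrt yZ|>R)\le e^{-N}\qquad(0<y\le y_-), \tag{3.5}$$
$$m_y^{(1)}(z)\le m_{y_+}^{(1)}(z)\le e^{-(C_1+1)N}\qquad(y\ge y_+). \tag{3.6}$$

With $\alpha=m_y^{(1)}/m_y$,
$$g_y=\alpha g_y^{(1)}+(1-\alpha)g_y^{(2)},\qquad k_y=\alpha k_y^{(1)}+(1-\alpha)k_y^{(2)}.$$
We bound $E_\mu d(z,y)$ from below for $z\in\mathcal T$, in three ranges of $y$.

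*Case (i): $0<y\le y_-$.* Put $\varphi=\pi_1(z+\sqrt yZ)-1$, so that $E\varphi^2\le e^{-N}$ by (3.5). Then $m_y^{(1)}\ge1/2$, and
$$\sqrt y\,\nabla m_y^{(1)}=EZ\varphi,\qquad 2y\,\partial_ym_y^{(1)}=E(|Z|^2-p)\varphi .$$
Hence $y|g_y^{(1)}|^2+2yk_y^{(1)}\le C\sqrt p\,e^{-N/2}$. The same expression for $\pi_2$ is at most $p$, and $E_\mu(1-\alpha)\le Ce^{-N/2}$ by Lemma 3.1(b). Since $d\ge-2(y|g_y|^2+2yk_y)$, convexity gives
$$E_\mu d\ge-Cpe^{-N/2}.$$

*Case (ii): $y_-<y\le y_+$.* Here $d\ge-4yk_y$. For $s<y$, Lemma 3.1(a) gives $m_s\le\pi\le1+2m_y^{(2)}$, so that $L(s,y)\le\log(2+1/m_y^{(2)})$. By Jensen's inequality and Lemma 3.1(b), $E_\mu L(s,y)\le CN$. Lemma 2.1(b) with $\eta=1/N$ now gives
$$E_\mu d\ge-CN^2 .$$

*Case (iii): $y_+<y\le N/16$.* By (3.6) and Lemma 3.1(b), $E_\mu\alpha\le e^{-N}$. Moreover
$$y^2-2y\ge3,\qquad|g_y|^2\ge\tfrac12|g_y^{(2)}|^2-4p\alpha^2,\qquad yk_y\le\tfrac12p\alpha+2 .$$
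For large $N$, Lemma 3.1(c) therefore gives
$$E_\mu d\ge\tfrac32\kappa N^2-14pe^{-N}-8\ge\kappa N^2 .$$

When $z\notin\mathcal T$ or $y>N/16$, we use $d\ge-2p$. This lower bound also justifies interchanging the expectations. Combining the three cases with (3.4),
$$E_\mu D\ge\kappa N^2P(\mathcal T)\{S(y_+)-S(N/16)\}-CN^2(e^{4aB}-1)S(y_+)-Cpe^{-N/8}-2pS(N/16).$$
Now $S(y_+)\ge S(4)\ge e^{-aN}$ and $pS(N/16)\le aN^2S(4)$. For small $a$ the right side is at least $\frac12\kappa N^2S(4)$. Some realization of $\mu$ therefore has $D\ge\frac12\kappa N^2S(4)$.

The resulting prior is the potential of a finite measure with compact support. Approximate that measure weakly by finitely supported measures within the same compact set. The kernel $\Gamma_y$ and its derivatives are continuous, so the corresponding functions $d(z,y)$ converge pointwise. They are all bounded below by $-2p$. By Fatou's lemma, one of these priors, which has the form (1.3), satisfies
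$$D\ge\tfrac14\kappa N^2S(4)\ge aN^2S(4).\qquad\text{Q.E.D.}$$

PROOF OF COROLLARY 3.1. Put $\lambda=\xi/c_*\ge1$. Since $EW_-\le\xi$,
$$S(4)\ge P(W_-\le2\xi)\,P(\chi_1^2>6\lambda)\ge\tfrac12P(\chi_1^2>6\lambda)\ge e^{-6\lambda}.$$
In the other direction,
$$Ee^{W_+/(4c_*)}=\prod_{c_i>0}\Big(1-\frac{c_i}{2c_*}\Big)^{-n_i/2}\le e^{\lambda/2},$$
so $S(u)\le e^{\lambda/2-\lambda u/4}$. Hence $S(N/16)/S(4)\le e^{-N/128}$ for large $N$. The hypothesis $1\le\lambda\le a'N$ therefore implies (3.1) when $a'$ is small. Q.E.D.

## 4. Remarks

**Other scale estimates.** Fix any law of $Y$ with $E|Y|<\infty$ and $P(Y>4)>0$. Since $uS(u)\to0$, (3.1) holds for all large $p$. So if $w$ is integrable and unbounded above, no divisor independent of $p$ works for all superharmonic priors. This includes the reciprocal chi-square example in Section 4 of [S], when it has more than two degrees of freedom.

**Other distributions of $z$.** The counterexample lies in the normal submodel of [S]. The positive result extends to the scale mixtures of [S] whose mixing variable is bounded away from zero, such as the contaminated normal, and to general quadratic loss.

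As in [S], reduce the loss matrix to $I$. Let $z\mid v\sim N_p(\theta,\tau^2v\Sigma)$, with $v\ge v_0>0$, $Ev<\infty$, and $w$ independent of $(z,v)$. Choose $\beta>0$ with $\beta^2v_0\Sigma^{-1}\ge I$. Put $x=\beta\Sigma^{-1}z$ and $\gamma=\delta_\pi(x;w/\xi)-x$. Under the hypothesis of Theorem 2.1, the estimator $z+\beta v_0\gamma$ is at least as good as $z$.

Indeed, given $v$, Stein's identity shows that its excess risk is a positive multiple of
$$E\big[|\gamma|^2+2\tau^2(v/v_0)\operatorname{div}_x\gamma\big].$$
The conditional law of $x$ is a mixture of laws $N_p(\theta',\tau^2I)$, so Theorem 2.1 gives $E[|\gamma|^2+2\tau^2\operatorname{div}_x\gamma]\le0$. This forces $E\operatorname{div}_x\gamma\le0$, and the claim follows because $v/v_0\ge1$. The argument does not cover the multivariate $t$.

**What is sharp.** The exponent $1/3$ is exact. The constants have not been optimized, and the proof gives no practical numerical value for $A$. The threshold concerns exact minimaxity, and approximate minimaxity is easier to obtain: by Lemma 2.1(a), the risk of (1.2) never exceeds $p\{1+E(Y-2)_+\}$.

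## References

[S] The source note, on generalizations of Berger (1975) to an unknown scale parameter estimated by a linear combination of independent chi-squares.

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* 41, 642–645.

Berger, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* 3, 1318–1328.

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* 27, 11–23.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Izv. Akad. Nauk SSSR Ser. Mat.* 37, 344–355.

Cellier, D. and Fourdrinier, D. (1995). Shrinkage estimators under spherical symmetry for the general linear model. *J. Multivariate Anal.* 52, 338–351.

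Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 4, 11–21.

Fourdrinier, D. and Strawderman, W. E. (2010). Robust generalized Bayes minimax estimators of location vectors for spherically symmetric distributions with unknown scale. *IMS Collections* 6, 249–262.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.

Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* 105, 843–854.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25, 855–900.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.* 108, 225–239.

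Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tan, M. and Gleser, L. J. (1992). Minimax estimators for location vectors in elliptical distributions with unknown scale parameter and its application to variance reduction in simulation. *Ann. Inst. Statist. Math.* 44, 537–550.
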